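# The Sharpe Ratio of the Subspace Mean-Variance Portfolio in a Large Market: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Yuan (2016) proposed confining mean-variance optimization to the leading principal components of returns. Their main theorem states that, with $N$ assets and $T$ observations, the resulting portfolio misses the optimal squared Sharpe ratio by $O_p(T^{-1/2}+N^{-1/2})$. We give a short proof that needs no eigenvector perturbation theory. We work in their model, with a fixed number of strong factors, one component per factor, pricing errors $\boldsymbol\alpha$ of bounded norm, and the weak dependence bounds that their proof uses. We show that the square root of the loss equals $(\boldsymbol\alpha^\top\Sigma^{-1}\boldsymbol\alpha)^{1/2}+O_p(T^{-1/2}+N^{-1/2})$, where $\Sigma$ is the covariance matrix of returns. Under exact pricing, the case treated by the original proof, this yields their theorem with the faster rate $O_p(T^{-1}+N^{-1})$. In general their rate holds if and only if $\boldsymbol\alpha^\top\Sigma^{-1}\boldsymbol\alpha=O(T^{-1/2}+N^{-1/2})$. Examples show that the statement as printed needs both this restriction and stronger dependence conditions than those it displays.

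**Keywords:** Approximate factor model, asymptotic efficiency, pricing error, principal components, Sharpe ratio. (*JEL* G11)

## 1 Introduction

The efficient portfolio of Markowitz (1952) depends on moments that must be estimated, and with many assets the estimation error can outweigh the gain from optimizing (see, e.g., DeMiguel, Garlappi and Uppal, 2009). Chen and Yuan (2016) responded by optimizing only over the span of the leading sample eigenvectors. Their main result, Theorem 2, concerns the approximate factor model of Chamberlain and Rothschild (1983) with $K$ factors. It compares the portfolio $\widehat{\mathbf w}_K$ built from $K$ eigenvectors with the efficient portfolio $\mathbf w_{\rm mv}$, and asserts that their Sharpe ratios satisfy

$$s^2(\widehat{\mathbf w}_K)=s^2(\mathbf w_{\rm mv})+O_p(T^{-1/2}+N^{-1/2}).\tag{1}$$

Their argument is the only earlier proof of (1) known to us. It first shows that each leading eigenvector converges, using the perturbation theory of Bhatia, Davis and McIntosh (1983), and is written out for distinct eigenvalues. It then deduces convergence of a truncated inverse of the sample covariance matrix. Finally it expands the mean and the variance of the portfolio and bounds the resulting terms one by one.

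In this article we dispense with all three stages. Scale the $K$ sample eigenportfolios to have unit sample variance, and let $H$ be the $K\times K$ matrix of their exposures to the standardized factors. The scaling itself gives $HH^\top\approx I$. Because $H$ is square, $H^\top H\approx I$ follows, and this says that $\widehat{\mathbf w}_K$ has nearly the right factor exposures. Pythagoras' theorem then gives the loss in squared Sharpe ratio. Beyond the inequalities of Markov and Weyl, the proof uses only elementary linear algebra, and repeated eigenvalues need no separate treatment.

The printed theorem needs two corrections, without which it is false. (We refer throughout to the manuscript dated March 27, 2016.) First, it allows any pricing errors of bounded norm, whereas its proof sets them to zero. We keep them and determine exactly when (1) holds. Second, its displayed assumptions do not restrict serial dependence, although its proof uses such restrictions. We assume the bounds that the proof uses. Our result thus contains everything the original argument establishes about (1), and under exact pricing it improves the rate to $O_p(T^{-1}+N^{-1})$.

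Several ingredients have precedents. Up to transposition and normalization, $H$ is the rotation matrix $H_{NT,4}$ of Bai and Ng (2020), who also sandwich a sample second moment matrix between its own eigenvectors. The passage from $HH^\top\approx I$ to $H^\top H\approx I$ for a rotation matrix appears in Fan, Liao and Mincheva (2013). Those papers first prove that the estimated factors are consistent. Our point is that for (1) the near orthogonality of $H$ can be obtained directly and is all that is needed.

In a related spirit, Fan and Liao (2022) replace eigenvectors by diversified weights that are independent of the idiosyncratic noise. Bing, Bunea, Strimas-Mackey and Wegkamp (2021) bound the risk of regression on data-dependent subspaces under independent sub-Gaussian sampling, and obtain a rate analogous to $T^{-1}+N^{-1}$ for principal component regression. Giglio, Xiu and Zhang (2021) study principal component estimators of the stochastic discount factor. That pricing errors add a quadratic form to the optimal squared Sharpe ratio is classical (Gibbons, Ross and Shanken, 1989); see also Raponi, Uppal and Zaffaroni (2022) and Da, Nagel and Xiu (2024). Our proof uses no result from these works.

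Section 2 defines the portfolio, and Section 3 states the assumptions and results. Section 4 gives the counterexamples to the printed statement, and Section 5 concludes. The complete proof of the theorem is in Appendix A.

## 2 Subspace Mean-Variance Analysis

Suppose that the excess returns of $N$ assets have mean $E$ and positive definite covariance matrix $\Sigma$. A portfolio $\mathbf w\ne\mathbf 0$ has Sharpe ratio

$$s(\mathbf w)=\frac{\mathbf w^\top E}{(\mathbf w^\top\Sigma\mathbf w)^{1/2}}.$$

For risk aversion $\gamma>0$, the efficient portfolio is $\mathbf w_{\rm mv}=\gamma^{-1}\Sigma^{-1}E$. It attains the maximum $s^2(\mathbf w_{\rm mv})=E^\top\Sigma^{-1}E$. We measure the loss of any other portfolio by

$$\Delta(\mathbf w)=s^2(\mathbf w_{\rm mv})-s^2(\mathbf w)\ge0 .$$

Let $\widehat E$ and $\widehat\Sigma$ be the sample mean and sample covariance matrix of the returns $\mathbf r_1,\dots,\mathbf r_T$. If the columns of $P$ form an orthonormal basis of a subspace $\mathcal P$, the estimated subspace mean-variance portfolio is

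$$\widehat{\mathbf w}^{\mathcal P}=\frac1\gamma P(P^\top\widehat\Sigma P)^{-1}P^\top\widehat E .$$

Write $\widehat\theta_1\ge\widehat\theta_2\ge\cdots$ for the eigenvalues of $\widehat\Sigma$ and $\widehat\eta_1,\widehat\eta_2,\dots$ for corresponding orthonormal eigenvectors. Taking $\mathcal P$ to be the span of the first $d$ of them gives

$$\widehat{\mathbf w}_d=\frac1\gamma\sum_{k=1}^d\widehat\theta_k^{-1}\widehat\eta_k\widehat\eta_k^\top\widehat E .$$

If a portfolio is zero or undefined, we set its Sharpe ratio to zero. In our results this happens with probability tending to zero.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_{\rm F}$ is the Frobenius norm. Limits are taken as $N,T\to\infty$ at arbitrary relative rates, and

$$\delta=T^{-1/2}+N^{-1/2}.$$

## 3 Econometric Properties

Returns follow the approximate factor model

$$\mathbf r_t=E+B\mathbf f_t+\boldsymbol\epsilon_t,\qquad E=\boldsymbol\alpha+B\boldsymbol\mu_f,\qquad \|\boldsymbol\alpha\|=O(1).\tag{2}$$

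Here $B$ is the $N\times K$ matrix of loadings. The factors $\mathbf f_t$ have mean zero and positive definite covariance matrix $\Sigma_f$. The idiosyncratic risks $\boldsymbol\epsilon_t=(\varepsilon_{1t},\dots,\varepsilon_{Nt})^\top$ satisfy $\mathbb E(\boldsymbol\epsilon_t\mid\mathbf f_t)=\mathbf 0$ and have covariance matrix $\Sigma_\varepsilon$. The number $K$, the matrix $\Sigma_f$ and the risk premia $\boldsymbol\mu_f\neq\mathbf 0$ are fixed. The bound on $\boldsymbol\alpha$ is the asymptotic arbitrage pricing condition.

We keep the lettering of Chen and Yuan (2016). The fourth moment bounds in their Assumptions A and C are not needed separately. Below, $C$ is a constant independent of $N$, $T$ and all indices, and a bar denotes an average over $t$.

**Assumption B (Loadings).** $B^\top B/N$ converges to a positive definite matrix.

**Assumption C (Idiosyncratic Risks).** The eigenvalues of $\Sigma_\varepsilon$ lie in a fixed compact subinterval of $(0,\infty)$.

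**Assumptions D–F (Weak Dependence).** Each of the series $x_t=f_{kt}f_{lt}$, $x_t=\varepsilon_{it}\varepsilon_{jt}$ and $x_t=f_{kt}\varepsilon_{jt}$ satisfies

$$\mathbb E\Big\{\sum_{t=1}^T(x_t-\mathbb Ex_t)\Big\}^2\le CT .$$

**Assumption G (Sample Means).** $\mathbb E\|\bar{\mathbf f}\|^2\le C/T$ and $\mathbb E\|\bar{\boldsymbol\epsilon}\|^2\le CN/T$.

Assumptions D–G hold, for example, for serially independent observations with bounded fourth moments. The source prints D–F with the square inside the sum. In that form they follow from the fourth moment bounds and say nothing about dependence. Its Appendix C.1 applies them with the square outside, as above. Assumption G is not listed there, but both of its bounds are used in its Appendix C.3.1.

To see why the method works, standardize the factors by setting

$$\Lambda=B\Sigma_f^{1/2},\qquad \mathbf m=\Sigma_f^{-1/2}\boldsymbol\mu_f,$$

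so that

$$\Sigma=\Lambda\Lambda^\top+\Sigma_\varepsilon,\qquad E=\Lambda\mathbf m+\boldsymbol\alpha .\tag{3}$$

Consider the idealized case $\widehat\Sigma=\Lambda\Lambda^\top$, $\widehat E=\Lambda\mathbf m$ and $\gamma=1$. Let $W$ have columns $\widehat\theta_k^{-1/2}\widehat\eta_k$ for $k\le K$, and put $H=W^\top\Lambda$. Then $HH^\top=W^\top\widehat\Sigma W=I$, so $H^\top H=I$. The factor exposure of $\widehat{\mathbf w}_K=WW^\top\widehat E$ is therefore $\Lambda^\top\widehat{\mathbf w}_K=H^\top H\mathbf m=\mathbf m$, which is the mean-variance optimal holding of the factors themselves. Appendix A repeats this computation with error terms and obtains the following.

**Theorem 1.** *Under model (2) and Assumptions B–G,*

$$\big\{s^2(\mathbf w_{\rm mv})-s^2(\widehat{\mathbf w}_K)\big\}^{1/2}=(\boldsymbol\alpha^\top\Sigma^{-1}\boldsymbol\alpha)^{1/2}+O_p(T^{-1/2}+N^{-1/2}),$$

*and $s(\widehat{\mathbf w}_K)>0$ with probability tending to one.*

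Squaring gives Theorem 2 and Corollary 3 of Chen and Yuan (2016), in sharpened and corrected form.

**Corollary 2.** *Under the assumptions of Theorem 1:*

*(a) If $\boldsymbol\alpha=\mathbf 0$, then $s^2(\widehat{\mathbf w}_K)=s^2(\mathbf w_{\rm mv})+O_p(T^{-1}+N^{-1})$.*

*(b) In general $\Delta(\widehat{\mathbf w}_K)=\boldsymbol\alpha^\top\Sigma^{-1}\boldsymbol\alpha+O_p(\delta)$. Hence (1) holds if and only if $\boldsymbol\alpha^\top\Sigma^{-1}\boldsymbol\alpha=O(\delta)$.*

*(c) Both statements hold with $\widehat{\mathbf w}_{\widehat d}$ in place of $\widehat{\mathbf w}_K$ whenever $\mathbb P(\widehat d=K)\to1$.*

The proof uses the eigenvectors only through the fact that they span $K$ directions of large sample variance. Any such directions will do.

**Corollary 3.** *Under the assumptions of Theorem 1, let $\mathcal P$ be a $K$-dimensional subspace, possibly chosen from the data. Suppose that for some constant $c>0$, with probability tending to one, $\mathbf w^\top\widehat\Sigma\mathbf w\ge cN\|\mathbf w\|^2$ for all $\mathbf w\in\mathcal P$. Then the conclusions of Theorem 1 hold for $\widehat{\mathbf w}^{\mathcal P}$.*

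Finally, at the original rate only half of Assumption G is required.

**Corollary 4.** *Under the assumptions of Theorem 1 with the bound on $\bar{\boldsymbol\epsilon}$ omitted, (1) still holds if and only if $\boldsymbol\alpha^\top\Sigma^{-1}\boldsymbol\alpha=O(\delta)$.*

## 4 Illustrative Examples

The following examples satisfy all the printed hypotheses of Chen and Yuan's Theorem 2, yet violate (1). In each, $K=1$, $B=\mathbf 1$ and $\Sigma_f=\mu_f=1$. The $\boldsymbol\epsilon_t$ are independent standard normal vectors, independent of the factor. Thus $\Sigma=\mathbf 1\mathbf 1^\top+I$.

### 4.1 Pricing Errors

Let the $f_t$ be independent standard normal variables, and let $\boldsymbol\alpha=(1,-1,0,\dots,0)^\top$. Then $\Sigma\boldsymbol\alpha=\boldsymbol\alpha$, so $\boldsymbol\alpha^\top\Sigma^{-1}\boldsymbol\alpha=2$. Theorem 1 gives $\Delta(\widehat{\mathbf w}_1)\to_p2$. Bounded pricing errors are therefore not enough for (1).

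### 4.2 Serial Dependence

Let $\boldsymbol\alpha=\mathbf 0$, so that $s^2(\mathbf w_{\rm mv})=N/(N+1)$. Let $f_t=\xi$ for all $t$, where $\xi=\pm1$ with equal probability. Assumptions D–F hold with the square in either position, but the bound on $\bar{\mathbf f}$ fails.

Centering removes the factor, so $\widehat\Sigma$ is the sample covariance matrix of the $\boldsymbol\epsilon_t$. By rotation invariance, $Z=\mathbf 1^\top\widehat\eta_1$ has $\mathbb EZ^2=1$. Since $\widehat{\mathbf w}_1$ is a multiple of $\widehat\eta_1$, Jensen's inequality gives

$$\mathbb E\,s^2(\widehat{\mathbf w}_1)\le\mathbb E\frac{Z^2}{1+Z^2}\le\frac12 .$$

The loss lies in $[0,1]$ and its mean stays away from zero, so it does not tend to zero in probability.

Nor does Assumption G rescue the printed form of D–F. Take $f_t=\zeta g_t$, where the $g_t$ are independent standard normal variables and $\zeta$ is independent of them, equal to $0$ or $\sqrt2$ with equal probability. Assumption G and the printed D–F hold. Conditionally on $\zeta=0$, however, the preceding calculation applies, and the loss again fails to vanish.

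## 5 Conclusions and Discussions

In a market with $K$ strong factors and weakly dependent returns, $K$ directions of sample variance of order $N$ suffice to collect the factor premia. The reason is that a square matrix with nearly orthonormal rows has nearly orthonormal columns. The loss that remains in the limit is the contribution $\boldsymbol\alpha^\top\Sigma^{-1}\boldsymbol\alpha$ of the pricing errors. Like the original theorem, our argument requires $d=K$ with probability tending to one, and we make no claim about other choices of $d$.

## Appendix A – Proof of Theorem 1

Multiplying a portfolio by a positive constant leaves its Sharpe ratio unchanged. We may therefore take $\gamma=1$ and define $\widehat\Sigma$ with divisor $T$. Write $\widehat{\mathbf w}=\widehat{\mathbf w}_K$.

### A.1 – Sample moments

Let $\mathbf z_t=(\mathbf f_t^\top,N^{-1/2}\boldsymbol\epsilon_t^\top)^\top$ and $L=[\,B,\ N^{1/2}I_N\,]$. Then $\mathbf r_t-E=L\mathbf z_t$, and $\|L\|^2=\|B\|^2+N=O(N)$ by Assumption B. With $S=T^{-1}\sum_t\mathbf z_t\mathbf z_t^\top$,

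$$\widehat E-E=L\bar{\mathbf z},\qquad \widehat\Sigma-\Sigma=L(S-\mathbb ES-\bar{\mathbf z}\bar{\mathbf z}^\top)L^\top .$$

Summing the variances of the entries and using Assumptions D–G,

$$\mathbb E\|S-\mathbb ES\|_{\rm F}^2\le\frac CT\Big(K^2+\frac{2KN}{N}+\frac{N^2}{N^2}\Big)=\frac{C(K+1)^2}{T},\qquad \mathbb E\|\bar{\mathbf z}\|^2\le\frac{2C}T .$$

By Markov's inequality, $\|\widehat\Sigma-\Sigma\|=O_p(NT^{-1/2})$ and $\|\widehat E-E\|=O_p(N^{1/2}T^{-1/2})$. Since $\|\Sigma_\varepsilon\|$ and $\|\boldsymbol\alpha\|$ are bounded, (3) shows that $D=\widehat\Sigma-\Lambda\Lambda^\top$ and $\mathbf e=\widehat E-\Lambda\mathbf m$ satisfy

$$\|D\|=O_p(N\delta),\qquad\|\mathbf e\|=O_p(N^{1/2}\delta).\tag{4}$$

### A.2 – Factor exposures

By Assumption B, the $K$th largest eigenvalue of $\Lambda\Lambda^\top$ is at least $2cN$ for some $c>0$ and all large $N$. Weyl's inequality states that adding a symmetric matrix $D$ to a symmetric matrix moves each ordered eigenvalue by at most $\|D\|$. Hence $\widehat\theta_K\ge cN$ with probability tending to one. On this event, $W=[\widehat\theta_1^{-1/2}\widehat\eta_1,\dots,\widehat\theta_K^{-1/2}\widehat\eta_K]$ satisfies

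$$\widehat{\mathbf w}=WW^\top\widehat E,\qquad W^\top\widehat\Sigma W=I_K,\qquad\|W\|^2\le(cN)^{-1}.\tag{5}$$

Put $H=W^\top\Lambda$. The middle identity in (5) reads $I_K-HH^\top=W^\top DW$. As $H$ is square, the symmetric matrices $H^\top H$ and $HH^\top$ have the same eigenvalues. Therefore

$$\|I_K-H^\top H\|=\|I_K-HH^\top\|\le\|W\|^2\|D\|=O_p(\delta),$$

and in particular $\|H\|=O_p(1)$. Now $\widehat{\mathbf w}=W(H\mathbf m+W^\top\mathbf e)$, where $\|W^\top\mathbf e\|=O_p(\delta)$ by (4) and (5). It follows that

$$\|\widehat{\mathbf w}\|=O_p(N^{-1/2}),\qquad \Lambda^\top\widehat{\mathbf w}-\mathbf m=(H^\top H-I_K)\mathbf m+H^\top W^\top\mathbf e=O_p(\delta).\tag{6}$$

### A.3 – Sharpe ratio

Set $\mathbf x=\Sigma^{1/2}\widehat{\mathbf w}$, $\mathbf y=\Sigma^{-1/2}E$ and $\mathbf a=\Sigma^{-1/2}\boldsymbol\alpha$. By (3) and (6), $\|\mathbf x\|\ge\|\Lambda^\top\widehat{\mathbf w}\|\to_p\|\mathbf m\|>0$. Let $\Pi$ be the orthogonal projection onto the hyperplane perpendicular to $\mathbf x$. By Pythagoras' theorem,

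$$\Delta(\widehat{\mathbf w})=\|\mathbf y\|^2-\frac{(\mathbf x^\top\mathbf y)^2}{\|\mathbf x\|^2}=\|\Pi\mathbf y\|^2 .$$

By (3),

$$\mathbf y-\mathbf a-\mathbf x=\Sigma^{-1/2}\Lambda(\mathbf m-\Lambda^\top\widehat{\mathbf w})-\Sigma^{-1/2}\Sigma_\varepsilon\widehat{\mathbf w}.$$

Since $\Sigma$ dominates both $\Lambda\Lambda^\top$ and $\Sigma_\varepsilon$, we have $\|\Sigma^{-1/2}\Lambda\|\le1$ and $\|\Sigma^{-1/2}\Sigma_\varepsilon\|\le\|\Sigma_\varepsilon\|^{1/2}=O(1)$. So this vector has norm $O_p(\delta)$, by (6). Also by (6),

$$\|\mathbf a-\Pi\mathbf a\|=\frac{|\boldsymbol\alpha^\top\widehat{\mathbf w}|}{\|\mathbf x\|}=O_p(N^{-1/2}).$$

Using $\Pi\mathbf x=\mathbf 0$, we conclude that

$$\big|\Delta(\widehat{\mathbf w})^{1/2}-\|\mathbf a\|\big|\le\|\Pi\mathbf y-\mathbf a\|\le\|\mathbf y-\mathbf a-\mathbf x\|+\|\Pi\mathbf a-\mathbf a\|=O_p(\delta).$$

This is the first assertion. The second follows from $E^\top\widehat{\mathbf w}=\mathbf m^\top\Lambda^\top\widehat{\mathbf w}+\boldsymbol\alpha^\top\widehat{\mathbf w}\to_p\|\mathbf m\|^2>0$. ∎

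## Appendix B – Proofs of the Corollaries

**Corollary 2.** Squaring Theorem 1 gives $\Delta(\widehat{\mathbf w}_K)=\|\mathbf a\|^2+O_p(\|\mathbf a\|\delta+\delta^2)$. The quantity $\|\mathbf a\|^2=\boldsymbol\alpha^\top\Sigma^{-1}\boldsymbol\alpha$ is nonrandom, and it is bounded by (2) and Assumption C. This proves (a) and (b). Part (c) holds because $\widehat{\mathbf w}_{\widehat d}=\widehat{\mathbf w}_K$ with probability tending to one. ∎

**Corollary 3.** The matrix $W=P(P^\top\widehat\Sigma P)^{-1/2}$ satisfies (5) with $\widehat{\mathbf w}=\widehat{\mathbf w}^{\mathcal P}$, after halving $c$ to allow for the change of divisor. Appendix A uses no other property of $W$. ∎

**Corollary 4.** The matrix $\bar{\boldsymbol\epsilon}\bar{\boldsymbol\epsilon}^\top/N$ is dominated by the lower right $N\times N$ block of $S$. Hence

$$\|\bar{\boldsymbol\epsilon}\|^2/N\le\|\Sigma_\varepsilon\|/N+\|S-\mathbb ES\|_{\rm F}=O_p(\delta).$$

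Thus $\|\bar{\mathbf z}\|^2=O_p(\delta)$, and (4) holds with $\delta^{1/2}$ in place of $\delta$. Apart from (4), Sections A.2 and A.3 use only that $N^{-1/2}\le\delta\to0$, which is eventually true of $\delta^{1/2}$ as well. They give $\Delta(\widehat{\mathbf w}_K)^{1/2}=\|\mathbf a\|+O_p(\delta^{1/2})$. So $\Delta(\widehat{\mathbf w}_K)=O_p(\delta)$ if and only if $\|\mathbf a\|^2=O(\delta)$. ∎
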